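# Short Proofs for Truthful Matroid Double Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a matroid double auction, every seller owns one of several identical items, every buyer wants one item, and the buyers who are served must be independent in a matroid. Values are drawn independently from known distributions. Braun and Kesselheim showed that truthful, individually rational mechanisms can obtain $1/3$ of the optimal welfare with strong budget balance if they choose the trading order. With weak budget balance, they obtain $1/2$ even if first the sellers and then the buyers arrive in adversarial order.

We give short proofs of both results that use nothing about matroids beyond elementary operations and the greedy algorithm. The mechanisms become simpler as well. The first fixes its prices and its order in advance, ignores the sellers' distributions, and improves $1/3$ to $(3-\sqrt5)/2\approx0.382$. The second asks every agent a single question. An appendix derives the original guarantees for the original mechanisms.

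## 1 Introduction

In a two-sided market, the items belong to strategic sellers, and the money that persuades them to sell has to come from the buyers. Myerson and Satterthwaite [13] proved that efficiency is then incompatible with incentive compatibility, individual rationality and budget balance. One therefore looks for mechanisms that approximate the optimal welfare.

The main results of Braun and Kesselheim [1] are two such mechanisms for *matroid double auctions*. Both recompute prices as items are allocated, and both analyses rely on structural results of Kleinberg and Weinberg [10]. We show that the first result needs neither adaptive prices nor those structural results. For the second, the required structure follows in a few lines from one integral formula.

### 1.1 Bilateral Trade via Utilities

Take one buyer with expected value $\beta$ and one seller with expected value $\sigma$. Offer the price $\beta/2$ to the seller and, if she agrees, to the buyer. A seller who refuses holds an item worth more than $\beta/2$ to her. If she agrees, the buyer has expected utility at least $\beta/2$. So the expected welfare is at least $\beta/2$.

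It is also at least $\sigma$, because nobody loses by taking part. Hence it is at least $(\beta+\sigma)/3$, while the optimum is at most $\beta+\sigma$. Section 3 extends this argument to all matroids with one use of the greedy algorithm.

### 1.2 Our Results

We consider identical items, unit-supply sellers, unit-demand buyers and independent values with finite means. All mechanisms below are dominant-strategy incentive compatible and individually rational, and budget balance holds for each trade separately.

| | Budget balance | Ratio | Order | Offers |
|---|---|---|---|---|
| [1, Theorem 1] | strong | $1/3$ | chosen during the run | adaptive prices |
| **Theorem 1** | strong | $(3-\sqrt5)/2$ | chosen in advance | static prices |
| [1, Theorem 2] | weak | $1/2$ | adversarial, sellers first | sellers asked repeatedly |
| **Theorem 2** | weak | $1/2$ | adversarial, sellers first | one offer per agent |

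We do not treat the combinatorial and knapsack double auctions of [1].

### 1.3 Our Techniques

The proof of the ratio $1/3$ in [1] puts the sellers' expected values into the prices and follows these prices under contraction and truncation of the matroid. It uses four auxiliary lemmas, two results from [10], and a resampling argument for each side of the market.

Our proof leaves the sellers' values out of the prices, since individual rationality already secures them. Each buyer is charged a fixed fraction of her expected value conditioned on being in the best set of buyers. Buyers who receive an offer recover their share of the optimum as utility. The share of all other buyers is covered by the sellers' utility.

For the ratio $1/2$ we make two changes. First, we write the Kleinberg–Weinberg price of an element as an integral of the probability that the element is spanned. Monotonicity is then immediate, and a rank count replaces the basis-exchange bijection of [10]. Second, each seller is offered the price of a worthless dummy element. This is at most every later buyer's price, so no seller has to be asked again.

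### 1.4 Paper Organization

Section 2 sets up the model and settles incentives. Sections 3 and 4 prove Theorems 1 and 2 and can be read independently. Section 5 concludes. Appendix A analyzes the unmodified mechanisms of [1] and is not needed for either theorem.

### 1.5 Related Work

Colini-Baldeschi et al. [3] gave a strongly budget-balanced $1/16$-approximation for matroid double auctions, and Dütting et al. [6] gave mechanisms that use only samples. Direct-trade budget balance was introduced in [4].

The closest work is [1], and we know of no other proof of its two matroid theorems. We take several ideas from it:

- the bound $\mathrm{OPT}\le\beta+\sigma$;
- non-increasing offers to sellers;
- the matroid on buyers and sellers together;
- recording a seller's refusal either as a sale to the current buyer or as the loss of one unit of rank.

Visiting buyers in decreasing order of static prices, and charging blocked buyers to accepted ones, is the argument of Chawla et al. [2] for revenue in one-sided markets. Pricing at a fraction of the expected contribution to the optimum goes back to [10, 8, 5]. Our lower bound on a buyer's utility is standard in ex-ante analyses such as [11].

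When all sellers have value zero, Theorem 2 is the matroid prophet inequality of [10]. The buyers' prices in Section 4, the properties in Lemma 2(a) and (b), and the split into base value and surplus are due to that paper. What we add is their short derivation from the classical level-set description of the greedy algorithm [7]. Kalantarzadeh and Pashkovich [9] and MacRury, Nuti and Vondrák [12] recently reproved the one-sided inequality with fixed thresholds. They decompose the matroid into minors, by repeatedly extracting dense sets or by convex minimization. We need no decomposition.

## 2 Preliminaries

There is a set $B$ of buyers and a set $S$ of $k\ge1$ sellers. Each seller owns one item, which she either keeps or sells, and all items are identical. Agent $a$ has value $v_a\ge0$ for holding an item. The values are independent and have known distributions with finite means.

The buyers who receive items must be independent in a matroid $\mathcal M$ on $B$. At most $k$ buyers can be served, so we truncate $\mathcal M$ and assume that its rank is at most $k$. The *welfare* is the total value of the agents who hold an item at the end, and $\mathrm{OPT}$ is the expected maximum welfare.

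We write $x(X)=\sum_{e\in X}x_e$, $A+e=A\cup\{e\}$ and $z^+=\max\{z,0\}$. In a matroid with rank function $r$, we let $\operatorname{span}(X)=\{e:r(X+e)=r(X)\}$.

Given non-negative weights, the *greedy algorithm* scans the elements of a matroid in any order of non-increasing weight and keeps those that preserve independence. Its output has maximum weight among independent sets and contains a basis of every prefix of the order [7].

### Mechanisms and their properties

An agent's *utility* is her value for what she holds at the end, plus money received, minus money paid. We use the following properties.

- **DSIC** (dominant-strategy incentive compatibility): a truthful report maximizes utility, whatever the others report.
- **IR** (individual rationality): a truthful buyer has utility at least $0$, and a truthful seller $j$ has utility at least $v_j$.
- **DSBB / DWBB** (direct-trade strong / weak budget balance): the outcome consists of bilateral trades, and no item moves twice. In each trade, the buyer pays exactly / at least what the seller receives.

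A mechanism is an *$\alpha$-approximation*, or *$\alpha$-competitive*, if its expected welfare is at least $\alpha\cdot\mathrm{OPT}$. An *adaptive adversary* chooses the next agent knowing the values and answers of the earlier agents, but not the values of the others. We fix its random bits, if it has any.

Our mechanisms use an agent's report only to answer price offers on her behalf. Buyer $i$ accepts $p$ if $v_i\ge p$, and seller $j$ accepts $p$ if $v_j\le p$. Making either inequality strict would not affect any argument.

**Lemma 1.** *Suppose that each buyer gets at most one offer and buys at that price exactly if she accepts. Suppose that the offers to each seller are non-increasing, that she leaves with her item at her first refusal, and that any sale pays her the last offer she accepted. If there are no other payments, the mechanism is DSIC and IR.*

*Proof.* Fix everything except one agent's report. A buyer cannot influence whether she gets an offer or what it is. For a seller, consider the run in which she accepts every offer. Any report produces this run up to her first refusal. If she does not sell in this run, she never sells. If she sells at price $p$, all her offers are at least $p$. She then sells at $p$ if she reports at most $p$, and keeps her item otherwise. So each agent effectively faces at most one take-it-or-leave-it price, which does not depend on her report. ∎

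Let $u_a(p)=\mathbf E[(v_a-p)^+]$, with $u_a(\infty)=0$. Let $P_a$ be the first price offered to agent $a$. If she gets no offer, $P_a$ is a fixed default, which is $\infty$ unless stated otherwise. The run does not use $v_a$ before this offer, so $P_a$ is a function of the other agents' values. By independence,

$$\mathbf E[(v_a-P_a)^+]=\mathbf E[u_a(P_a)].\tag{1}$$

## 3 Strong Budget-Balance with Static Prices

### The Mechanism

Each buyer $i$ has a price $p_i$, defined below. Number the sellers $1,\dots,k$ arbitrarily.

> **Mechanism 1.** Start with $A=\emptyset$. For each buyer $i$, in order of non-increasing $p_i$:
>
> 1. If $A+i$ is dependent, skip $i$. Otherwise offer $p_i$ to seller number $|A|+1$.
> 2. If the seller refuses, she leaves with her item. Add $i$ to $A$ without making $i$ an offer.
> 3. If the seller accepts, offer $p_i$ to $i$. If $i$ accepts too, they trade at price $p_i$ and $i$ is added to $A$.

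The seller in step 1 exists because $|A+i|\le k$. All buyers who receive items lie in the independent set $A$, so the outcome is feasible.

### The Pricing

Let $I$ be the random independent set of buyers of maximum value, with ties broken by a fixed rule. Define

$$y_i=\Pr[i\in I],\qquad b_i=\mathbf E[v_i\mathbf 1_{i\in I}],\qquad \beta=b(B),\qquad \sigma=\mathbf E[v(S)].$$

In any allocation, the buyers contribute at most $v(I)$ and the sellers at most $v(S)$. Hence $\mathrm{OPT}\le\beta+\sigma$.

Let $\theta=(\sqrt5-1)/2$, so that $\theta^2=1-\theta$. Set

$$p_i=\theta\cdot\mathbf E[v_i\mid i\in I],$$

or $p_i=0$ if $y_i=0$. In both cases $y_ip_i=\theta b_i$.

### Properties of the Mechanism

**Theorem 1.** *In every matroid double auction as in Section 2, Mechanism 1, which chooses the order of the buyers, is DSBB, DSIC and IR. Its expected welfare is at least $\frac{3-\sqrt5}{2}\,\mathrm{OPT}$. In particular, it is a $\frac13$-approximation.*

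*Proof.* Each trade has a single price, which gives DSBB. Lemma 1 gives DSIC and IR. Since payments cancel, the welfare is $U_B+U_S$, the total utility of the buyers plus that of the sellers. Let $N$ be the set of buyers who get no offer, and let $L=\mathbf E[b(N)]$.

*Buyers.* We have $u_i(p_i)\ge\mathbf E[(v_i-p_i)\mathbf 1_{i\in I}]=(1-\theta)b_i$. So, by (1),

$$\mathbf E[U_B]=\mathbf E\Big[\sum_{i\in B\setminus N}u_i(p_i)\Big]\ge(1-\theta)(\beta-L).$$

*Sellers.* Whenever a buyer $i$ joins $A$, the current seller leaves with either the payment $p_i$ or an item worth more than $p_i$ to her. Thus $U_S\ge p(A)$ for the final set $A$.

Every buyer in $N\setminus A$ was skipped because the earlier members of $A$ span her. Therefore $A$ is the output of the greedy algorithm on $A\cup N$ with weights $p$. It follows that $p(A)\ge p(J\cap N)$ for every independent set $J$. Keep the run fixed and average this inequality over a set $J$ drawn from the distribution of $I$:

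$$U_S\ge p(A)\ge\sum_{i\in N}y_ip_i=\theta\,b(N).$$

So $\mathbf E[U_S]\ge\theta L$. By IR, also $\mathbf E[U_S]\ge\sigma$.

*Combination.* Weighting these two bounds by $\theta$ and $1-\theta$ gives

$$\mathbf E[U_S]\ge\theta^2L+(1-\theta)\sigma=(1-\theta)(L+\sigma).$$

Adding the bound for the buyers cancels $L$, and we obtain

$$\mathbf E[U_B+U_S]\ge(1-\theta)(\beta+\sigma)\ge\tfrac{3-\sqrt5}{2}\,\mathrm{OPT}.\qquad∎$$

## 4 Weak Budget-Balance and Online Arrival with One Offer per Agent

As in [1], the sellers are processed before the buyers. An adaptive adversary orders each group.

For every seller $j$, create a *dummy* $j'$ whose value is always zero. Call a set $X$ of buyers, sellers and dummies independent if $|X|\le k$ and $X\cap B$ is independent in $\mathcal M$. This is a matroid, namely the direct sum of $\mathcal M$ and a free matroid, truncated to rank $k$. From now on, rank and span refer to this matroid.

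### The Mechanism

The mechanism uses thresholds $\pi_e(A)$, defined below, which are finite exactly when $e\notin\operatorname{span}(A)$.

> **Mechanism 2.** Start with $A=\emptyset$.
>
> 1. Offer each arriving seller $j$ the price $P_j=\frac12\pi_{j'}(A)$. If she refuses, she leaves with her item and $j'$ is added to $A$. Otherwise she waits.
> 2. Offer each arriving buyer $i$ the price $P_i=\frac12\pi_i(A)$. If she accepts, she is added to $A$, pays $P_i$ and gets the item of any waiting seller $j$, who leaves with the payment $P_j$.
>
> Sellers who are still waiting at the end keep their items.

The set $A$ remains independent. During step 2, exactly $k-|A|$ sellers are waiting, so an item is available whenever $P_i$ is finite.

### The Pricing

A *completion* of an independent set $A$ is a set $J$, disjoint from $A$, such that $A\cup J$ is independent. For $t\ge0$, let $H_t=\{e:v_e>t\}$. Define

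$$\Phi(A)=\mathbf E\Big[\max_{J\text{ completion of }A}v(J)\Big],\qquad \pi_e(A)=\int_0^\infty\Pr\big[e\in\operatorname{span}(A\cup H_t)\big]\,dt.$$

Both are deterministic functions of $A$. A set of agents can hold items simultaneously exactly if it is independent, so $\Phi(\emptyset)=\mathrm{OPT}$.

**Lemma 2.** *Let $A$ be independent.*

*(a) The threshold $\pi_e(A)$ is non-decreasing in $A$. It is infinite if $e\in\operatorname{span}(A)$, and equals $\Phi(A)-\Phi(A+e)$ otherwise.*

*(b) Every completion $J$ of $A$ satisfies $\sum_{e\in J}\pi_e(A)\le\Phi(A)$.*

*(c) If $d\notin A\cup B$ always has value zero, then $\pi_d(A)\le\pi_e(A)$ for all $e$.*

*Proof.* The completions of $A$ are the independent sets of the matroid contracted by $A$. The greedy algorithm therefore finds a best completion $R$ with $|R\cap H_t|=r(A\cup H_t)-|A|$ for all $t\ge0$. Since $v(R)=\int_0^\infty|R\cap H_t|\,dt$,

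$$\Phi(A)=\int_0^\infty\mathbf E\big[r(A\cup H_t)-|A|\big]\,dt.\tag{2}$$

(a) Monotonicity and the infinite case follow from the definition. Let $e\notin\operatorname{span}(A)$. Adding $e$ to $A$ raises $|A|$ by one. It also raises $r(A\cup H_t)$ by one, unless $e\in\operatorname{span}(A\cup H_t)$. So (2) drops by exactly $\pi_e(A)$.

(b) The members of $J$ in $\operatorname{span}(A\cup H_t)$ form, together with $A$, an independent subset of this span. So there are at most $r(A\cup H_t)-|A|$ of them. Take expectations, integrate over $t$ and use (2).

(c) The element $d$ is not a buyer and never lies in $A\cup H_t$. Hence $A\cup H_t$ spans $d$ only if it has rank $k$, and then it spans every element. ∎

### Properties of the Mechanism

**Theorem 2.** *In every matroid double auction as in Section 2, Mechanism 2 is DWBB, DSIC, IR and $\frac12$-competitive when an adaptive adversary presents first the sellers and then the buyers.*

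*Proof.* Lemma 1 gives DSIC and IR. By Lemma 2(c) and (a), a seller's price is at most half of every threshold at the same or any later time. In particular, $P_j\le P_i$ in every trade, which is DWBB. Now let $A$ be the final set. The same observation for sellers, and monotonicity for buyers, give

$$P_a\le\tfrac12\pi_a(A)\quad\text{for every agent }a.\tag{3}$$

*Base value.* By Lemma 2(a), each addition to $A$ happens at a price equal to half the resulting drop in $\Phi$. These prices sum to $\frac12(\mathrm{OPT}-\Phi(A))$. An agent $a$ who causes an addition ends with an item worth $P_a+(v_a-P_a)^+$ to her. Every other agent has $(v_a-P_a)^+=0$. Hence

$$\text{welfare}\ \ge\ \tfrac12\big(\mathrm{OPT}-\Phi(A)\big)+\sum_{a\in B\cup S}(v_a-P_a)^+.\tag{4}$$

*Surplus.* Fix the run, and with it $A$ and all prices. Draw fresh values $\tilde v$, and let $J$ be a best completion of $A$ for $\tilde v$ that contains no element of value zero. Then

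$$\sum_{a\in B\cup S}u_a(P_a)\ \ge\ \mathbf E_{\tilde v}\Big[\sum_{a\in J}(\tilde v_a-P_a)\Big]\ =\ \Phi(A)-\mathbf E_{\tilde v}[P(J)].\tag{5}$$

By (3) and Lemma 2(b), $P(J)\le\frac12\Phi(A)$. So the left side of (5) is at least $\frac12\Phi(A)$ in every run.

*Combination.* By (1), the sum in (4) thus has expectation at least $\frac12\mathbf E[\Phi(A)]$. Taking expectations in (4) leaves $\frac12\mathrm{OPT}$. ∎

## 5 Conclusion and Open Problems

Both guarantees follow from the greedy algorithm, applied to the prices in Theorem 1 and to the values in Theorem 2. For adversarial arrival, the ratio $1/2$ is optimal [1]. Braun and Kesselheim ask whether $1/2$ can also be reached with strong budget balance, possibly even online. Theorem 1 narrows the gap when the mechanism chooses the order, but we do not settle their question.

## A Appendix: The Original Mechanisms

Theorems 1 and 2 of [1] are stated for two specific mechanisms. We restate these in our notation and prove their guarantees. Lemma 2(a) shows that the thresholds below agree with those of [1]. The dummies play no role here.

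### A.1 Strong Budget-Balance

Define $\Phi$ and $\pi$ as in Section 4, but with all sellers' values replaced by zero. Then Lemma 2 applies and $\Phi(\emptyset)=\beta$. Let $\mu_j=\mathbf E[v_j]$ be the true mean of seller $j$.

Let $A$ consist of the buyers who have bought and the sellers who have refused. Let $T$ consist of the sellers who have neither sold nor refused, so that $|T|=k-|A|$. Algorithm 1 of [1] repeats the following round as long as some buyer with a finite threshold has had no offer.

> Take such a buyer $i$ with the largest $\pi_i(A)$, and the seller $j\in T$ with the smallest $\mu_j$, breaking ties in a fixed way. Offer $\frac13(\pi_i(A)+\mu_j)$ to $j$. If she refuses, she leaves with her item. Otherwise offer the same price to $i$, and trade at this price if $i$ accepts.

**Proposition 1** ([1, Theorem 1]). *In the setting of Section 2, this mechanism is DSBB, DSIC, IR and a $\frac13$-approximation.*

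*Proof.* Each trade has a single price, which gives DSBB. The same seller is addressed until she leaves $T$, and $A$ does not change in the meantime. So her offers are non-increasing and Lemma 1 applies.

Use the default $P_j=0$ for sellers without an offer. Let $Z$ be the sum of the prices of the rounds in which $A$ grows. An agent $a$ who causes $A$ to grow at price $p$ ends with an item and has $v_a\ge p+(v_a-P_a)^+$. Indeed, either $p$ is her first offer, or she is a seller who accepted her first offer and so has $(v_a-P_a)^+=0$. A seller without an offer keeps an item worth $(v_j-P_j)^+$. All remaining agents have $(v_a-P_a)^+=0$. Thus

$$\text{welfare}\ \ge\ Z+\sum_{a\in B\cup S}(v_a-P_a)^+.\tag{6}$$

*Base value.* When $i$ or $j$ joins $A$, the function $\Phi$ drops by at most the current threshold of $i$, by Lemma 2(a) and (c). From now on let $A$ and $T$ be the final sets, and put $C=\frac13(\Phi(A)+\mu(T))$. Summing over the rounds gives

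$$Z\ge\tfrac13\big(\beta-\Phi(A)+\mu(S\setminus T)\big)=\tfrac13(\beta+\sigma)-C.$$

*Buyers.* Let $J\subseteq B$ be a completion of $A$, so that $|J|\le|T|$. Every buyer in $J$ has had an offer, and the seller she was then paired with has mean at most that of any seller in $T$. By Lemma 2(a) and (b), $P(J)\le C$. Only buyers have positive values in the definition of $\Phi$, so the argument for (5) gives $\sum_{i\in B}u_i(P_i)\ge\Phi(A)-C$.

*Sellers.* At most one seller $j\in T$ has had an offer, and $A$ has not changed since her first one. That offer is $\frac13(\pi_i(A)+\mu_j)$ for some buyer $i$ with $\pi_i(A)\le\Phi(A)$. So $P(T)\le C$. Since $u_j(p)\ge\mu_j-p$, we get $\sum_{j\in S}u_j(P_j)\ge\mu(T)-C$.

*Combination.* As $\Phi(A)+\mu(T)=3C$, the three bounds sum to $\frac13(\beta+\sigma)\ge\frac13\mathrm{OPT}$ in every run. Now take expectations in (6) and use (1). ∎

### A.2 Weak Budget-Balance

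Here $\Phi$ and $\pi$ are exactly as in Section 4. Algorithm 2 of [1] works as follows, where our $A$ is the set called $A'$ there.

> Start with $A=\emptyset$. Offer each seller $j$ the price $\frac12\pi_j(A)$. If she refuses, she leaves with her item and joins $A$. Otherwise she waits.
>
> Pair each buyer $i$ whose price $p=\frac12\pi_i(A)$ is finite with any of the $k-|A|$ waiting sellers. If $p$ is below this seller's last offer, offer her $p$. Should she refuse, she leaves with her item, and $i$ joins $A$ without getting an offer. In all other cases offer $p$ to $i$. If $i$ accepts, she joins $A$, pays $p$ and gets the item, and the seller is paid her last offer.

**Proposition 2** ([1, Theorem 2]). *In the setting of Theorem 2, this mechanism is DWBB, DSIC, IR and $\frac12$-competitive.*

*Proof.* A seller's offers are non-increasing, and at a sale her last offer is at most the buyer's price. This gives DWBB and, by Lemma 1, DSIC and IR.

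Inequality (3) holds by monotonicity for every agent who gets an offer. It also holds for buyers who get none, since they lie in the span of the final set $A$.

Each addition to $A$ is caused by a different agent, either a buyer who accepts or a seller who refuses. It happens at a price equal to half the drop in $\Phi$. So the argument for (6) applies with $Z=\frac12(\mathrm{OPT}-\Phi(A))$ and yields (4). The proof of Theorem 2 derives the ratio from (3) and (4), and that part applies unchanged. ∎
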